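# Lifetime Privacy for Language Model Watermarks: Optimal Rates, and the Exact Token-Level Risk at Low Entropy Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private watermarks let an analyst estimate how much of a corpus was written by a language model (LM) while limiting the evidence about any one text. The existing construction protects one response at a time and must finish a response before releasing it. Real users submit many queries and receive streamed answers. We determine the cost of removing both restrictions.

We require pure $\varepsilon$-differential privacy for a user's entire history. An analyst sees only the key and $n$ unedited texts of $T$ tokens. Each LM text is one of a user's first $m$ responses to fixed prompts, and has total Gini entropy at least $H$. For token-level decoders and every fixed $\varepsilon>0$, the minimax mean squared error is asymptotically

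$$\frac{mT}{nH\kappa^2},\qquad \kappa=(e^{\varepsilon}-e^{-\varepsilon})\,\varphi\Big(\Phi^{-1}\Big(\frac1{1+e^\varepsilon}\Big)\Big),$$

where $\varphi$ and $\Phi$ are the normal density and distribution function. This holds up to a factor $1-1/V$ for vocabulary size $V$, whenever $\ln(nm)\ll H\ll T$ and the error tends to zero. For $\varepsilon\le1$, large $n$ and $\ln(nm)\lesssim H\le T/2$, we also show that $w$ tokens of lookahead give minimax error of order $\min\{1,mT/(n\varepsilon^2(H+w))\}$.

## 1 Introduction

Many uses of watermarking concern populations rather than individuals. Han and Hashimoto (2026) turned this observation into a design principle: make the watermark locally differentially private (DP), and use it only to estimate prevalence. Their Red-Green Sequence (RGS) watermark hides one randomized-response bit in each complete response.

Two obstacles separate this idea from the way LMs are used, and their paper leaves both open. First, responses are streamed, while RGS must generate a whole candidate before deciding whether to keep it. Token-level watermarks can stream, but Han and Hashimoto report that composing per-token guarantees does not yet give satisfactory accuracy. Second, users return, and weak evidence accumulates over their responses. The standard remedy is to reuse one noisy bit. It fails here because unwatermarked texts do not share a persistent color.

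We ask how accurate a watermark can be if it must stream and must protect a user's whole history. We consider unedited responses to fixed prompts, with a known entropy floor, and an analyst who sees neither the prompts nor the model. In the notation of the abstract, there are three results.

**An exact risk for token-level watermarks.** We construct the *Brownian tape* watermark. It calls the model once per token and is $\varepsilon$-DP over unlimited adaptive queries. For fixed $\varepsilon$ and $\ln(nm)\ll H\ll T$, its mean squared error (MSE) is at most $(1+o(1))\,mT/(nH\kappa^2)$. When this tends to zero, no token-level decoder and estimator can improve on it asymptotically by more than a factor $1-1/V$ (Theorem 1).

**A lifetime budget.** In the same regime, suppose prevalence is measured in successive rounds with small MSEs $r_1,\dots,r_m$. Up to the same factors, the attainable errors are exactly those with $\sum_j1/r_j\le n\kappa^2H/T$ (Theorem 2).

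**The value of lookahead.** For $\varepsilon\le1$, large $n$ and $\ln(nm)\lesssim H\le T/2$, we find the optimal rate for every amount of lookahead, from token-level to sequence-level decoding (Theorem 3). In the worst case, streaming requires a factor of order $T/H$ more texts. Every decoder pays a factor of order $m$, so memoization has no equally efficient substitute. Stateless decoders such as RGS pay at least order $m^2$.

## 2 Related Work

The closest work is Han and Hashimoto (2026), whose privacy definition and estimation goal we extend to repeated queries. Their colors come from the red-green scheme of Kirchenbauer et al. (2023). Non-private estimation of watermark proportions is studied by Li et al. (2025), Chai and Wang (2026), and Ye (2026). Aremu et al. (2026) discuss the monitoring that repeated attribution enables.

We borrow three devices from the watermarking literature. We wait for entropy before marking (Christ et al., 2024), and we score repeated contexts once (Kirchenbauer et al., 2023). Our lookahead decoder chooses between two independent candidates, as in the tournaments of Dathathri et al. (2024).

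Memoization comes from RAPPOR (Erlingsson et al., 2014). In ordinary local DP, correlated noise is known to reduce the cost of $m$ reports from $m^2$ to $m$ (Duchi et al., 2018; Bun et al., 2018). Ohrimenko et al. (2022) achieve this online by drawing the noise in advance. Our tape uses their idea together with the half-space tilt of a Gaussian analyzed by Asi et al. (2022). Those mechanisms choose their own output distribution. A watermark can use only the randomness that the LM offers, in amounts and at positions unknown to the analyst. We handle this with Skorokhod's (1965) embedding.

The function $\varphi\circ\Phi^{-1}$ governs the maximal variation of bounded martingales (Mertens and Zamir, 1977; De Meyer, 1998) and Bobkov's (1997) two-point inequality. Our lower bound uses it as a potential. The new step is to track its conditional expectation given what the analyst sees.

## 3 Problem Setup

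### 3.1 Sources and decoders

Let $\mathcal V$ be a vocabulary of size $V\ge2$. A *source* $p$ is a distribution on $\mathcal V^T$, such as an LM given a prompt. Shorter responses are padded. The Gini entropy of the token following a prefix $s$ is

$$\gamma(s)=1-\sum_{v\in\mathcal V}p(v\mid s)^2 .$$

Let $\mathcal P_H$ be the set of sources with $\sum_{t=1}^T\gamma(y_{<t})\ge H$ for every $y$ in their support.

A decoder serves one user, who submits sources $p_1,p_2,\dots$ in turn. It has the shared key $k$, private randomness, and unlimited memory. It learns about a source only by reading next-token distributions.

**Definition 1 (Lookahead).** A decoder has *lookahead* $w$ if, having emitted the prefix $s$, it reads $p(\cdot\mid s')$ only for strings $s'$ that extend $s$ by at most $w$ tokens. It is *token-level* if $w=0$.

Lookahead $T$ places no restriction on access to the current source. It includes RGS.

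### 3.2 Lifetime privacy

Write $q_k(y_1,\dots,y_j\mid p_1,\dots,p_j)$ for the law of the decoder's first $j$ responses.

**Definition 2.** A decoder is *lifetime $\varepsilon$-DP* if for every key $k$, every $j\ge1$, and all sources and responses,

$$e^{-\varepsilon}\prod_{i\le j}p_i(y_i)\;\le\; q_k(y_1,\dots,y_j\mid p_1,\dots,p_j)\;\le\; e^{\varepsilon}\prod_{i\le j}p_i(y_i).$$

The case $j=1$ is the definition of Han and Hashimoto. Because the bound is pointwise, it also covers prompts chosen in response to earlier answers. Requiring it only for $j\le m$ would not change our lower bounds, since a decoder can stop marking after $m$ responses.

### 3.3 Prevalence estimation

An *instance* is fixed before the key is drawn. It gives each user a sequence of at most $m$ sources in $\mathcal P_H$, and it lists $n$ corpus entries. Each entry is either an arbitrary fixed string in $\mathcal V^T$, which we call a human text, or a specified response of a specified user. No response is listed twice, but one user may contribute many entries. Users are served by independent copies of the decoder with a common key.

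The prevalence $\lambda$ is the fraction of entries that are responses. The analyst sees the key and the $n$ texts. The minimax risk is

$$R_w=\inf\ \sup_{\text{instances}}\ \mathbb E(\hat\lambda-\lambda)^2 .$$

The infimum is over key distributions, lifetime $\varepsilon$-DP decoders with lookahead $w$, and estimators. All three may depend on $n,m,T,H,V$ and $\varepsilon$. The expectation includes the key.

An instance belongs to *round $j$* if every response in its corpus is some user's $j$-th. The *round-$j$ risk* of a scheme is its worst-case MSE over these instances, using an estimator that may depend on $j$.

## 4 The Brownian Tape Watermark

### 4.1 Algorithm

The key assigns a color $\xi(s)\in\{-1,1\}$ to every nonempty string $s$. For accuracy, we model the colors as independent uniform signs, the usual idealization of a keyed hash. Privacy holds for every coloring.

Each user has a secret tape. Fix a length $h>0$ and weights $a_j\ge0$ with $\sum_ja_j^2=1$. Under a reference law $\mathsf P$, let $B_1,B_2,\dots$ be independent standard Brownian motions, and put

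$$Z=\frac1{\sqrt h}\sum_j a_jB_j(h)\sim N(0,1).$$

Choose $z$ with $\mathsf P(Z>z)=1/(1+e^\varepsilon)$. The tape is drawn once from the law $\mathsf Q$ given by

$$\frac{d\mathsf Q}{d\mathsf P}=e^{\varepsilon}\mathbf 1\{Z>z\}+e^{-\varepsilon}\mathbf 1\{Z\le z\}.$$

This density has mean one, and $\mathbb E_{\mathsf Q}Z=(e^\varepsilon-e^{-\varepsilon})\varphi(z)=\kappa$. Gaussian regression on $Z$ gives

$$\mathbb E_{\mathsf Q}B_j(h)=\kappa a_j\sqrt h. \tag{1}$$

> **Algorithm 1** (Response $j$ of a user, with source $p$ and seed entropy $\ell$)
>
> Set $\tau=0$. For $t=1,\dots,T$, with $s=y_{<t}$:
>
> 1. If $\sum_{u<t}\gamma(y_{<u})<\ell$, emit $y_t\sim p(\cdot\mid s)$ and go to the next position.
> 2. Compute the mean color $\mu=\sum_vp(v\mid s)\,\xi(sv)$.
> 3. Let $\tau'=\inf\{u\ge\tau:|\mu+B_j(u)-B_j(\tau)|=1\}$ and $c=\mu+B_j(\tau')-B_j(\tau)$.
> 4. Emit $y_t\sim p(\cdot\mid s)$ conditioned on $\xi(sy_t)=c$, and set $\tau=\tau'$.
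>
> Steps 1 and 4 use fresh private coins.

We call the prefix produced by step 1 the *seed*, and the later tokens *marked*.

**Proposition 1 (Privacy).** Algorithm 1 is token-level and lifetime $\varepsilon$-DP.

*Proof.* The algorithm reads only $p(\cdot\mid y_{<t})$. Fix the key and suppose the tape has law $\mathsf P$. By the strong Markov property, step 3 returns $c=1$ with conditional probability $(1+\mu)/2$. This is the mass of color $1$ under $p(\cdot\mid s)$, so the responses follow the sources exactly. Replacing $\mathsf P$ by $\mathsf Q$ multiplies the probability of any event by a factor in $[e^{-\varepsilon},e^\varepsilon]$. ∎

### 4.2 Connection to memoization

Like memoization, the tape spends the privacy budget once. Unlike a memoized bit, no part of it is read twice, so the colors of a user's texts fluctuate as they would without a watermark.

The tape also adapts to the model. A nearly deterministic token consumes almost none of it, and under $\mathsf P$ a token consumes $\gamma(s)$ units on average over the key. A response with enough entropy therefore reads the whole tilted segment $[0,h]$ with high probability, wherever that entropy lies.

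## 5 Estimation

Let $\mathcal D$ be the set of distinct nonempty prefixes of the corpus texts. When all responses in the corpus have the same weight $a$, equation (1) suggests the moment estimator

$$\hat\lambda=\operatorname{proj}_{[0,1]}\Big(\frac{S}{n\kappa a\sqrt h}\Big),\qquad S=\sum_{s\in\mathcal D}\xi(s).$$

**Proposition 2 (Estimation error).** Let $1\le\ell\le H/18$, $H'=H-\ell-1$ and $h=H'-2\sqrt{\ell H'}$. On any instance in which every response in the corpus has an index $j\le m$ with $a_j=a>0$,

$$\sqrt{\mathbb E(\hat\lambda-\lambda)^2}\;\le\;\frac1{\kappa a}\left(\sqrt{\frac{T+1+e^\varepsilon h}{nh}}+e^{(\varepsilon-\ell)/2}\right)+nm\,e^{-\ell/4}.$$

The proof is in Appendix A.1. The human texts need not be diverse and may all be identical. With $a_1=\dots=a_m=m^{-1/2}$, the analyst needs neither user identities nor response indices.

## 6 Optimality

### 6.1 An information budget

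The hard sources hide where their entropy is. Define the *$\rho$-source* by drawing a set $A_t$ independently for each position. With probability $\rho$ it is a uniformly random pair of distinct tokens, and otherwise it is a uniformly random singleton. The next-token distribution at position $t$ is uniform on $A_t$. Averaged over these sets, an unwatermarked response is uniform on $\mathcal V^T$.

**Proposition 3 (Information budget).** Fix a key and a token-level lifetime $\varepsilon$-DP decoder, and submit independent $\rho$-sources. Let $\chi_j$ be the $\chi^2$-divergence of the marginal law of response $j$ from the uniform law. Then

$$\sum_{j\ge1}\chi_j\;\le\;\frac{\rho}{2}\cdot\frac V{V-1}\Big(\kappa^2+\frac65\rho\,(e^\varepsilon-e^{-\varepsilon})\,\kappa\Big).$$

The proof is in Appendix A.2. The decoder's likelihood ratio is a bounded martingale, and it can move only at the hidden free positions. Each move lowers the expectation of a concave potential whose initial value is $\kappa$. The analyst's information is paid for by the decrease in the *square* of her conditional expectation of that potential.

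### 6.2 The exact risk

In this subsection, $\varepsilon>0$ is fixed and the other parameters vary so that

$$n\to\infty,\qquad H/T\to0,\qquad H/\ln(nm)\to\infty. \tag{2}$$

Both $m\ge1$ and $V\ge2$ may stay fixed or grow.

**Theorem 1 (Token-level minimax risk).** Assume (2) and $mT/(nH)\to0$. Then

$$\Big(1-\frac1V-o(1)\Big)\frac{mT}{nH\kappa^2}\;\le\; R_0\;\le\;(1+o(1))\frac{mT}{nH\kappa^2}.$$

The upper bound is attained by Algorithm 1.

At $\varepsilon=1,2,3$, the constant $\kappa^2$ is about $0.60$, $2.1$ and $3.9$. As $\varepsilon\to0$, it behaves like $2\varepsilon^2/\pi$.

A provider may prefer to spend more of the budget on some rounds than on others. The next theorem describes the possible allocations.

**Theorem 2 (Lifetime budget).** Assume (2), and let $r_1,\dots,r_m>0$ satisfy $\max_jr_j\to0$.

1. If $\sum_j1/r_j\le n\kappa^2H/T$, then Algorithm 1 with suitable parameters has round-$j$ risk at most $(1+o(1))r_j$, uniformly in $j\le m$.
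2. If a token-level lifetime $\varepsilon$-DP scheme has round-$j$ risk at most $r_j$ for every $j\le m$, then
$$\sum_{j\le m}\frac1{r_j}\le\Big(\frac V{V-1}+o(1)\Big)\frac{n\kappa^2H}{T}.$$

Both theorems are proved in Appendix A.3.

### 6.3 Lookahead and state

**Theorem 3 (Rates with lookahead).** There are universal constants $c,C>0$ with the following property. If $0<\varepsilon\le1$, $n\ge C$, $C\ln(nm)\le H\le T/2$ and $w\in\{0,\dots,T\}$, then

$$c\min\{1,r\}\le R_w\le C\min\{1,r\},\qquad r=\frac{mT}{n\varepsilon^2(H+w)}.$$

The proof is in Appendix A.4. Lookahead up to $H$ improves at most the constant, and matching the sequence-level rate requires $H+w$ of order $T$. Even unrestricted lookahead leaves the factor $m$.

Call a decoder *stateless* if, given the key, it answers each query independently by the same rule.

**Corollary 1.** Under the assumptions of Theorem 3, consider a stateless decoder with lookahead $w$ that satisfies Definition 2 for $j\le m$. Its worst-case MSE is at least $c\min\{1,mr\}$ for every estimator.

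*Proof.* Repeating one source and one response $m$ times in Definition 2 shows that a single response is $(\varepsilon/m)$-DP. Apply Theorem 3 with one query and privacy level $\varepsilon/m$. ∎

## 7 Discussion

Private provenance survives streaming and repeated use, but it draws on a finite resource. In the regime of Theorem 2, one user's history supplies a total precision of about $\kappa^2H/T$, however it is divided. Reaching the optimal dependence on $m$ also requires state that is carried between a user's queries.

The results have several limits. Algorithm 1 hashes whole prefixes, so we claim no robustness to edits. Its accuracy, unlike its privacy, needs fixed prompts and an entropy floor on every path. We treat Brownian sampling as a primitive and report no experiments. The lower bounds concern pure DP and worst-case sources, and an analyst who can locate a text's entropy may do better. We determine the exact constant only for $w=0$ in regime (2).

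## References

- T. Aremu, J. Zhang and N. Lukas (2026). Watermarking should be treated as a monitoring primitive. arXiv:2605.13095.
- H. Asi, V. Feldman and K. Talwar (2022). Optimal algorithms for mean estimation under local differential privacy. arXiv:2205.02466.
- S. Bobkov (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.* 25.
- M. Bun, J. Nelson and U. Stemmer (2018). Heavy hitters and the structure of local privacy. *PODS*.
- S. Chai and Q. Wang (2026). Sample complexities of estimating Gumbel–max watermark proportions with and without reduction to pivotal statistics. arXiv:2607.00224.
- M. Christ, S. Gunn and O. Zamir (2024). Undetectable watermarks for language models. *COLT*.
- S. Dathathri et al. (2024). Scalable watermarking for identifying large language model outputs. *Nature* 634.
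- B. De Meyer (1998). The maximal variation of a bounded martingale and the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.* 34.
- J. Duchi, M. Jordan and M. Wainwright (2018). Minimax optimal procedures for locally private estimation. *JASA* 113.
- Ú. Erlingsson, V. Pihur and A. Korolova (2014). RAPPOR: Randomized aggregatable privacy-preserving ordinal response. *CCS*.
- R. Gill and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- E. L. Han and T. Hashimoto (2026). Reconciling privacy with provenance for language model watermarks. arXiv:2611.06100.
- J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers and T. Goldstein (2023). A watermark for large language models. *ICML*.
- X. Li, G. Wen, W. He, J. Wu, Q. Long and W. Su (2025). Optimal estimation of watermark proportions in hybrid AI-human texts. arXiv:2506.22343.
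- J.-F. Mertens and S. Zamir (1977). The maximal variation of a bounded martingale. *Israel J. Math.* 27.
- O. Ohrimenko, A. Wirth and H. Wu (2022). Randomize the future: Asymptotically optimal locally private frequency estimation protocol for longitudinal data. arXiv:2112.12279.
- A. Skorokhod (1965). *Studies in the Theory of Random Processes*. Addison-Wesley.
- K. Ye (2026). Prevalence bounds for edited watermarked text: Power envelopes and calibration sensitivity. arXiv:2611.17035.

## Appendix A: Proofs

### A.1 Proof of Proposition 2

The assumptions give $H'\ge16\ell$ and $h\ge H'/2\ge4H/9$.

**Step 1: separating the responses.** Every token satisfies

$$p(v\mid s)\le\sqrt{1-\gamma(s)}\le e^{-\gamma(s)/2}. \tag{3}$$

So each possible seed of a source has probability at most $e^{-\ell/2}$. These seeds form a prefix-free set. Hence the random seed is a prefix of any given string with probability at most $e^{-\ell/2}$.

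Consider the human texts and all responses of the users who contribute to the corpus. There are at most $nm$ of these. The seeds are independent of each other, the key, the tapes, and the coins of step 4. Let $\mathcal E$ be the event that no seed is a prefix of another seed or of a human text. Then $\Pr(\mathcal E^c)\le(nm)^2e^{-\ell/2}$. Since $|\hat\lambda-\lambda|\le1$, this accounts for the last term of the bound.

From now on, condition on seeds satisfying $\mathcal E$. A response reads colors only at strict extensions of its own seed. These sets of strings are disjoint for different responses, and they contain no prefix of a seed or of a human text. Therefore

$$S=S_0+\sum_uS_u$$

has independent summands. Here $S_0$ sums the colors of the distinct prefixes of human texts and of seeds in the corpus. The term $S_u$ sums the colors of the marked tokens that user $u$ contributes. In particular, $S_0$ is a sum of independent uniform signs.

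**Step 2: the tilted segment is almost always read.** Consider response $j$ of one user under $\mathsf P$. At a marked position $t$, write $\mu_t$ for the mean color, $c_t$ for the chosen color, $\gamma_t=\gamma(y_{<t})$, and $\tau_{t-1},\tau_t$ for the clock before and after. Let $\tau$ be the final clock value.

The exit time of Brownian motion from $(-1,1)$, started at $\mu$, has mean $1-\mu^2$. Its second moment is $(1-\mu^2)(5-\mu^2)/3\le2(1-\mu^2)$. The colors at position $t$ have not been read before, so $\mathbb E[1-\mu_t^2\mid\text{past}]=\gamma_t$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge 0$, we get for $0<\theta<1$

$$\mathbb E_{\mathsf P}\big[e^{-\theta(\tau_t-\tau_{t-1})}\mid\text{past}\big]\le1-(\theta-\theta^2)\gamma_t\le e^{-(\theta-\theta^2)\gamma_t}.$$

Iterating gives $\mathbb E_{\mathsf P}\exp\big(-\theta\tau+(\theta-\theta^2)\sum_t\gamma_t\big)\le1$. The seed uses less than $\ell+1$ units of entropy, so $\sum_t\gamma_t\ge H'$ over marked positions. Take $\theta=\sqrt{\ell/H'}$, so that $h=(1-2\theta)H'$. Markov's inequality gives

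$$\mathsf P(\tau<h)\le e^{\theta h-(\theta-\theta^2)H'}=e^{-\ell}.$$

Let $G_j=B_j(h)-B_j(\tau\wedge h)$. Given the key and the coins, $\tau$ is a stopping time for $B_j$. Thus

$$\mathbb E_{\mathsf Q}G_j^2\le e^\varepsilon\,\mathbb E_{\mathsf P}(h-\tau)_+\le e^{\varepsilon-\ell}h. \tag{4}$$

**Step 3: decomposing the score.** Since $c_t=\mu_t+B_j(\tau_t)-B_j(\tau_{t-1})$, the colors telescope:

$$\sum_tc_t=B_j(h)+N_j-G_j,$$

where

$$N_j=\sum_t(\mu_t+J_t),\qquad J_t=B_j(\tau_t\vee h)-B_j(\tau_{t-1}\vee h).$$

Let $\mathcal T$ be generated by all of this user's Brownian motions on $[0,h]$. The density $d\mathsf Q/d\mathsf P$ is $\mathcal T$-measurable. So under $\mathsf Q$, given $\mathcal T$, the unread colors are still independent signs, and the increments after time $h$ are still Brownian.

Given $\mathcal T$ and the past, $\mu_t$ has mean zero. Now also condition on the colors at position $t$. This determines which of three cases holds.

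- If $\tau_{t-1}\ge h$, then $J_t$ has mean zero and variance $1-\mu_t^2$.
- If $\tau_{t-1}<h$ and $\tau_t\le h$, then $J_t=0$.
- If $\tau_{t-1}<h<\tau_t$, the walk is at a known point of $(-1,1)$ at time $h$. Then $J_t$ has mean zero and variance at most one.

The terms $\mu_t+J_t$ are therefore martingale differences. Their conditional second moments are at most $1$, $1$ and $2$ in the three cases, and the third case occurs at most once. If the response has $T_j$ marked positions, then

$$\mathbb E_{\mathsf Q}[N_j\mid\mathcal T]=0,\qquad \mathbb E_{\mathsf Q}[N_j^2\mid\mathcal T]\le T_j+1 .$$

Given $\mathcal T$, the $N_j$ of different responses are independent.

**Step 4: summing.** Suppose user $u$ contributes the responses in an index set $I$. By (1), the sum $\sum_{j\in I}(B_j(h)+N_j)$ has mean $|I|\kappa a\sqrt h$. Its variance is at most

$$\mathbb E_{\mathsf Q}\Big(\sum_{j\in I}B_j(h)\Big)^2+\sum_{j\in I}(T_j+1)\;\le\; e^\varepsilon|I|h+\sum_{j\in I}(T_j+1).$$

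The terms of $S_0$ and the marked positions in the corpus number at most $nT$ in total. So $S$, with the terms $G_j$ omitted, has mean $n\lambda\kappa a\sqrt h$ and variance at most $n(T+1+e^\varepsilon h)$. By (4), the omitted terms have total $L^2$ norm at most $n\sqrt{e^{\varepsilon-\ell}h}$. Apply Minkowski's inequality and divide by $n\kappa a\sqrt h$. Projection onto $[0,1]$ cannot increase the error. ∎

### A.2 Proof of Proposition 3

Put $D=e^\varepsilon-e^{-\varepsilon}$ and define

$$K(x)=D\,\varphi\Big(\Phi^{-1}\Big(\frac{x-e^{-\varepsilon}}D\Big)\Big),\qquad x\in[e^{-\varepsilon},e^\varepsilon],$$

with $K=0$ at the endpoints. Then $K$ is continuous and concave, $0\le K\le2D/5$, and $K(1)=\kappa$. In the interior, $K''=-1/K$.

**Lemma 1 (Two-point inequalities).** Suppose $x\pm b\in[e^{-\varepsilon},e^\varepsilon]$. Let $g_\pm=K(x\pm b)-K(x)$ and $d=-(g_++g_-)/2\ge0$. Then

$$b^2\le2K(x)\,d,\qquad \frac{g_+^2+g_-^2}2\le\frac65Dd .$$

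*Proof.* By continuity and symmetry, assume that $b\ge0$ and that both points are interior. The function $1/K$ is convex, so Taylor's formula gives

$$d=\int_0^b(b-u)\,\frac12\Big(\frac1{K(x+u)}+\frac1{K(x-u)}\Big)du\;\ge\;\frac{b^2}{2K(x)}.$$

For the second inequality, write $\zeta=\Phi^{-1}((x-e^{-\varepsilon})/D)$, so that $K'=-\zeta$. Then

$$\Big(K^2+\tfrac25DK\Big)''=2\zeta^2-2-\frac{2}{5\varphi(\zeta)}\le0,$$

because $\max_\zeta2(\zeta^2-1)\varphi(\zeta)=4\varphi(\sqrt3)<2/5$. Midpoint concavity of $K^2+\frac25DK$ reads

$$\frac{g_+^2+g_-^2}2-2K(x)d-\frac25Dd\le0 .$$

Finally, $2K(x)\le4D/5$. ∎

Write $\langle\cdot\rangle$ for the average over ordered pairs $(u,v)$ of distinct tokens.

**Lemma 2.** If $b(u,v)=-b(v,u)$ and $\beta(u)=\frac1{V-1}\sum_{v\ne u}b(u,v)$, then $\langle\beta(u)^2\rangle\le\frac V{2(V-1)}\langle b^2\rangle$.

*Proof.* Antisymmetry gives $\langle\beta(u)^2\rangle=\frac12\langle b(u,v)(\beta(u)-\beta(v))\rangle$. It also gives $\sum_u\beta(u)=0$, so $\langle(\beta(u)-\beta(v))^2\rangle=\frac{2V}{V-1}\langle\beta(u)^2\rangle$. Apply Cauchy–Schwarz. ∎

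**The two likelihood ratios.** Concatenate any finite number of responses into positions $t=1,\dots,N$. All expectations below are under the joint law of the sources and *unwatermarked* tokens.

This law can be generated independently across positions. Draw $y_t$ uniformly, draw $y_t'$ uniformly among the other tokens, and draw $F_t\sim\mathrm{Ber}(\rho)$. Set $A_t=\{y_t,y_t'\}$ if $F_t=1$, and $A_t=\{y_t\}$ otherwise. Let $\mathcal F_t=\sigma(A_{\le t},y_{\le t})$ and $\mathcal G_t=\sigma(y_{\le t})$.

Let $M_t$ be the likelihood ratio of the decoder's first $t$ tokens relative to the sources. It is $\mathcal F_t$-measurable because the decoder is token-level. Summing Definition 2 over continuations shows that $M_t\in[e^{-\varepsilon},e^\varepsilon]$ and that the decoder never emits a token outside $A_t$. For every value of $A_t$, the average of $M_t$ over $y_t\in A_t$ is therefore $M_{t-1}$. Hence

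$$M_t=M_{t-1}+F_t\,b_t(y_t,y_t')$$

for an antisymmetric, $\mathcal F_{t-1}$-measurable array $b_t$. Similarly,

$$K(M_t)=K(M_{t-1})+F_t\,g_t(y_t,y_t'),\qquad g_t=K(M_{t-1}+b_t)-K(M_{t-1}).$$

Define

$$L_t=\mathbb E[M_t\mid\mathcal G_t],\qquad \bar K_t=\mathbb E[K(M_t)\mid\mathcal G_t].$$

The martingale $L_t$ is the density of the first $t$ watermarked tokens relative to the uniform law. We have $L_0=1$ and $\bar K_0=\kappa$.

**One step.** Let $\bar b_t$ and $\bar g_t$ be the conditional expectations of the two arrays given $\mathcal G_{t-1}$. Since $(F_t,y_t,y_t')$ is independent of $\mathcal F_{t-1}$, the increments are

$$\Delta L_t=\frac\rho{V-1}\sum_{v\ne y_t}\bar b_t(y_t,v),\qquad \Delta\bar K_t=\frac\rho{V-1}\sum_{v\ne y_t}\bar g_t(y_t,v).$$

Put $d_t(u,v)=-\frac12(g_t(u,v)+g_t(v,u))$ and $\sigma_t=\mathbb E[\langle d_t\rangle\mid\mathcal G_{t-1}]\ge0$. Averaging over $y_t$ gives

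$$\mathbb E[\Delta\bar K_t\mid\mathcal G_{t-1}]=-\rho\sigma_t. \tag{5}$$

Jensen's inequality and the second part of Lemma 1 give

$$\mathbb E[(\Delta\bar K_t)^2\mid\mathcal G_{t-1}]\le\rho^2\,\mathbb E[\langle g_t^2\rangle\mid\mathcal G_{t-1}]\le\tfrac65D\rho^2\sigma_t. \tag{6}$$

The first part of Lemma 1 and conditional Cauchy–Schwarz give, for each pair of tokens,

$$\bar b_t^{\,2}\le\Big(\mathbb E\big[\sqrt{2K(M_{t-1})d_t}\mid\mathcal G_{t-1}\big]\Big)^2\le2\bar K_{t-1}\,\mathbb E[d_t\mid\mathcal G_{t-1}].$$

Together with Lemma 2, this yields

$$\mathbb E[(\Delta L_t)^2\mid\mathcal G_{t-1}]\le\frac{\rho V}{2(V-1)}\cdot2\rho\bar K_{t-1}\sigma_t. \tag{7}$$

**Summing.** By (5), $\rho\sum_t\mathbb E\sigma_t=\kappa-\mathbb E\bar K_N\le\kappa$. Expanding the square and using (5) and (6),

$$0\le\mathbb E\bar K_N^2=\kappa^2-\sum_t\mathbb E[2\rho\bar K_{t-1}\sigma_t]+\sum_t\mathbb E(\Delta\bar K_t)^2\le\kappa^2-\sum_t\mathbb E[2\rho\bar K_{t-1}\sigma_t]+\tfrac65\rho D\kappa .$$

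Summing (7) now gives

$$\mathbb E(L_N-1)^2\le\frac{\rho V}{2(V-1)}\Big(\kappa^2+\tfrac65\rho D\kappa\Big).$$

The density of response $j$ is $\mathbb E[L_N\mid Y_j]$, where $Y_j$ denotes that response. The $Y_j$ are independent under the unwatermarked law, so centered functions of different responses are orthogonal. Bessel's inequality gives $\sum_j\chi_j\le\mathbb E(L_N-1)^2$. The number of responses was arbitrary. ∎

### A.3 Proofs of Theorems 1 and 2

We use the van Trees inequality (Gill and Levit, 1995). Suppose a smooth family has Fisher information $I(\theta)$. Suppose the prior on a compact interval has a smooth density that vanishes at both endpoints, with Fisher information $I_0$. Then every estimator has Bayes MSE at least $1/(\mathbb EI(\theta)+I_0)$.

**Lemma 3 (From information to risk).** Draw sources independently from a law that gives probability at most $\eta$ to the complement of $\mathcal P_H$. Let $\bar\chi_j$ be the $\chi^2$-divergence of response $j$ from uniform, conditional on the key and then averaged over it. If the round-$j$ risk is at most $r_j$, then for every $0<\delta\le1/2$,

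$$\Big(\frac{n\bar\chi_j}{1-\delta}+\frac{4\pi^2}{\delta^2}\Big)^{-1/2}\le\sqrt{r_j+nj\eta}+\sqrt{\delta/n}.$$

*Proof.* Draw $\theta$ from the density $(2/\delta)\sin^2(\pi\theta/\delta)$ on $[0,\delta]$, which has $I_0=4\pi^2/\delta^2$. Independently for each corpus entry, use the $j$-th response of a new user with probability $\theta$, and a uniformly random human text otherwise.

Given $\theta$ and the key, the texts are independent with density $1+\theta(L-1)\ge1-\delta$, where $L$ is the density of response $j$. The key is independent of $\theta$, so $I(\theta)\le n\bar\chi_j/(1-\delta)$. The left side of the claim is therefore at most $\|\hat\lambda-\theta\|_2$.

We may assume $\hat\lambda\in[0,1]$. The random instance is valid except with probability $nj\eta$, so $\|\hat\lambda-\lambda\|_2^2\le r_j+nj\eta$. Also $\|\lambda-\theta\|_2^2\le\delta/n$. The triangle inequality completes the proof. ∎

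In both theorems, take $\ell=\sqrt{H\ln(nm)}$. By (2), $\ln(nm)\ll\ell\ll H$. Hence $h=(1-o(1))H$, and Proposition 2 bounds the MSE by

$$(1+o(1))\,\frac{T}{nH\kappa^2a^2}, \tag{8}$$

uniformly in $0<a\le1$.

**Proof of Theorem 2, part 1.** Take $a_j^2=r_j^{-1}/\sum_ir_i^{-1}$ for $j\le m$, and $a_j=0$ otherwise. Then $a_j^2\ge T/(nH\kappa^2r_j)$, and (8) gives the claim. ∎

**Proof of Theorem 2, part 2.** Let $\iota=\sqrt{\ell/H}$ and $\rho=2H/((1-\iota)T)$. Both tend to zero. Each pair in a $\rho$-source contributes entropy $1/2$. By the Chernoff bound, the source lies outside $\mathcal P_H$ with probability

$$\Pr\big(\mathrm{Bin}(T,\rho)<2H\big)\le e^{-\iota^2H}=e^{-\ell}=:\eta .$$

Eventually $nm\eta\le1/n$. Averaging Proposition 3 over the key gives

$$\sum_j\bar\chi_j\le\Big(\frac V{V-1}+o(1)\Big)\frac{\kappa^2H}T=o(1). \tag{9}$$

Apply Lemma 3 with $\delta=(\max_jr_j+1/n)^{1/4}\to0$, and let $x_j$ be the square of its right side. Then $x_j=O(\delta^4)$, so $4\pi^2/\delta^2=o(1/x_j)$. It follows that

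$$1/x_j\le(1+o(1))\,n\bar\chi_j,$$

uniformly in $j$. By (9), $nx_j\to\infty$ uniformly. Since $\sqrt{x_j}\le\sqrt{r_j}+2/\sqrt n$, we get $r_j\ge(1-o(1))x_j$. Thus $1/r_j\le(1+o(1))\,n\bar\chi_j$. Sum over $j$ and use (9). ∎

**Proof of Theorem 1.** The upper bound is (8) with $a_1=\dots=a_m=m^{-1/2}$. For the lower bound, it suffices to consider schemes whose worst-case MSE is at most some $r\le2mT/(nH\kappa^2)$, which tends to zero. Each round then has risk at most $r$. Apply part 2 of Theorem 2 with $r_1=\dots=r_m=r$. ∎

### A.4 Proof of Theorem 3

Note that $r\ge2/(3n)$, since $H+w\le3T/2$.

#### A.4.1 Lower bound

Let $G=\lceil2H\rceil\le T$, and fix $\lfloor T/G\rfloor$ disjoint blocks of $G$ consecutive positions. For each response, choose one block uniformly at random. Inside that block, the next-token distribution is uniform on $\mathcal V$. At every other position, it is a point mass at an independent uniform token. This source always lies in $\mathcal P_H$. Without a watermark, the responses are independent, uniform, and independent of the chosen blocks. Expectations below are under this law.

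Let $\Lambda$ consist of the chosen block and the next $w$ positions. Each position lies in at most $2+w/G$ of the possible sets $\Lambda$. Since $\lfloor T/G\rfloor\ge T/(2G)$ and $G\le3H$,

$$\Pr(t\in\Lambda)\le12(H+w)/T .$$

Fix the key, and let $M_j$ now be the likelihood ratio of the first $j$ responses given their sources. It is a martingale in $[e^{-\varepsilon},e^\varepsilon]$, so

$$\sum_j\mathbb E(\Delta M_j)^2\le(e^\varepsilon-1)^2\le3\varepsilon^2 .$$

Condition on the earlier sources and responses and on the current block. The increment $\Delta M_j$ then has two properties.

1. It averages to zero over the tokens in the block, whatever the other tokens are.
2. It does not depend on tokens after $\Lambda$. The decoder cannot read those while emitting the block, and privacy forces all its later outputs in this response.

Let $1+\psi$ be the density of response $j$. Write $\psi=\sum_t\psi_t$, where $\psi_t(y_{\le t})$ are its martingale differences under the uniform law. By property 1, $\Delta M_j$ is conditionally orthogonal to $\psi_t$ for $t$ before the block. By property 2, the same holds for $t$ after $\Lambda$. Also, $M_{j-1}$ is independent of response $j$. Therefore

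$$\|\psi\|_2^2=\mathbb E[M_j\psi]=\mathbb E\Big[\Delta M_j\sum_{t\in\Lambda}\psi_t\Big]\le\|\Delta M_j\|_2\sqrt{\frac{12(H+w)}T}\,\|\psi\|_2 .$$

Cancel $\|\psi\|_2$, square, sum over $j$, and average over the key. This gives $\sum_j\bar\chi_j\le36\varepsilon^2(H+w)/T$, so some $j\le m$ has $n\bar\chi_j\le36/r$. Lemma 3 with $\eta=0$ and $\delta=10^{-3}$ gives

$$\sqrt{R_w}\ge\min\Big\{\frac{\sqrt r}{12},\ \frac{\delta}{\sqrt8\,\pi}\Big\}-\sqrt{\frac\delta n}.$$

The last term is at most $\sqrt{3\delta r/2}<\sqrt r/24$. It is also at most $\delta/(2\sqrt8\,\pi)$ once $n$ exceeds a universal constant. This proves the lower bound.

#### A.4.2 Upper bound

Trivially $R_w\le1$. Take $\ell=8\ln(nm)$, which is at most $H/18$ when $C\ge144$. For $\varepsilon\le1$ we have $\kappa\ge0.6\,\varepsilon$. Proposition 2 with equal weights then gives MSE $O(mT/(n\varepsilon^2H))$. This settles the case $w\le H$.

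Suppose $w>H$. Divide the positions into $\lceil T/w\rceil$ consecutive blocks of length at most $w$. Let the key assign independent standard normal values $\zeta(s)$ to strings. Give each user a tape $X\in\{-1,1\}^m$ whose density relative to the uniform law is

$$1+(1-e^{-\varepsilon})\operatorname{sign}\Big(\sum_jX_j\Big)\in[e^{-\varepsilon},e^\varepsilon],$$

with $\operatorname{sign}(0)=0$. Since the sign is odd, $\mathbb EX_iX_j=0$ for $i\ne j$. A sum of $m$ uniform signs has second moment $m$ and fourth moment at most $3m^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{m/3}$. Hence

$$\nu:=\mathbb EX_j\ge\frac{1-e^{-\varepsilon}}{\sqrt{3m}}\ge\frac{\varepsilon}{2\sqrt{3m}}.$$

**Decoder.** For response $j\le m$, generate a seed as in Algorithm 1. Then repeatedly draw two independent continuations up to the next block boundary. While they agree, emit them. At the first disagreement, emit the continuation whose full prefix has the larger $\zeta$ if $X_j=1$, and the other one if $X_j=-1$. Break ties by order of drawing. Sample the rest of the response from the source. Responses after the $m$-th are unmarked.

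This decoder has lookahead at most $w$. With a uniform tape, it chooses uniformly between two independent samples, so its responses follow the sources. The bound on the tape's density then gives lifetime $\varepsilon$-DP.

**Estimator.** Let $S$ sum $\zeta$ over the distinct corpus prefixes that end at block boundaries. Set $\hat\lambda=\operatorname{proj}_{[0,1]}(\sqrt\pi\,S/(n\nu))$.

By (3), a response has no disagreement with probability

$$\sum_yp(y\mid\text{seed})^2\le e^{-(H-\ell-1)/2}\le e^{-\ell/2}.$$

So, except with probability $((nm)^2+n)e^{-\ell/2}\le2/n^2$, the event $\mathcal E$ of Appendix A.1 holds and every response in the corpus has a disagreement. Condition on such seeds and on the draws up to each first disagreement. These are independent of the key and the tapes, and different responses compare disjoint pairs of key values.

If a response compares $\zeta$ and $\zeta'$, the selected value is

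$$\tfrac12(\zeta+\zeta')+\tfrac12X_j|\zeta-\zeta'| .$$

It has mean $\nu/\sqrt\pi$ and second moment one. Two selected values of the same user have product mean $\mathbb EX_iX_j/\pi=0$, so their covariance is negative. Those of different users are independent. The decoder never reads the remaining terms of $S$, so they are independent standard normals given the texts and the selected values.

Hence $S$ has conditional mean $n\lambda\nu/\sqrt\pi$ and conditional variance at most $n\lceil T/w\rceil$. Therefore

$$\mathbb E(\hat\lambda-\lambda)^2\le\frac{\pi\lceil T/w\rceil}{n\nu^2}+\frac2{n^2}=O\Big(\frac{mT}{n\varepsilon^2w}\Big)=O(r).\qquad∎$$
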